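\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\olog}{\overline{\log}}

\begin{document}

\title{Highest versus Lowest Variance: Exact Misallocation and Error Exponents for Uniform Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the arm with the highest variance and the arm with the lowest variance are equally hard to find. We answer for uniform arms with unknown supports, the family behind the fixed-budget lower bound and the Thompson sampling algorithm \texttt{VTS} of Khurshid, Ghatak and Abdulla. Our main result concerns identifying the $m$ most variable of $K$ arms from $n$ pulls. The minimax error probability is $\exp\big(-(1+o(1))\,n/(H\,\olog(K-m+1))\big)$, where $H$ sums the inverse first powers of the gaps in log standard deviation and $\olog(N)=\frac12+\sum_{k=2}^N\frac1k$. The constant is exact for every $K$ and $m$. Thus the highest variance carries a logarithmic penalty and the lowest variance carries none. More generally, one linear inequality characterizes all attainable exponents that are monotone and homogeneous in the gaps, and an elimination algorithm, \texttt{NFE}, attains them all. Equal allocation is admissible for the highest variance for every $K$, whereas for the lowest variance its exponent can be multiplied by $K/2$ on every instance. In the misallocation setting, the lowest variance admits bounded misallocation and the highest does not. We determine the exact logarithmic constant of \texttt{VTS}, show that it is suboptimal, and give a modification that is optimal. Finally, we extend the fixed-budget characterization, in the limit of small gaps, to every bounded location--scale family with a smooth positive density.
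\end{abstract}

\section{Introduction and Motivation}
Variance is used to rank alternatives in both directions. An option buyer screens for the most volatile assets, while a cautious investor looks for the least volatile one. Khurshid, Ghatak and Abdulla~\cite{khurshid} formulate the first task as a multi-armed bandit problem under two criteria: misallocation minimization (MM), which counts pulls of suboptimal arms, and fixed-budget best arm identification (BAI). They remark that their framework extends to the minimum variance. Their case study involves an intermediate task, shortlisting the $8$ most volatile of $100$ stocks.

Uniform rewards have a special role in~\cite{khurshid}. The algorithm \texttt{VTS} is designed for them, and the BAI lower bound is built from nested uniform laws. The divergence between such laws is linear in the variance gap, although the error exponent proved for the halving algorithm \texttt{SHVV} is quadratic in it. The divergence is also finite in only one direction, because a wide arm can pass for a narrow one but a narrow arm can never pass for a wide one. This suggests the following question. \emph{What is the true difficulty of variance-optimal selection on uniform arms, and does it depend on which end of the ranking we want?}

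We show that it does, and that the problem can be solved with exact constants. In the minimax sense, the price of not knowing the gaps depends only on the number of arms that must be discarded as too narrow. The number of arms retained plays no role.

\subsection{Related work}
\subsubsection{Literature on fixed-budget identification}
For bounded means, Successive Rejects~\cite{audibert} has an error exponent of order at least $1/(H_2\,\olog(K))$, where $H_2$ is built from inverse squared gaps. Its extension to the top $m$ arms~\cite{bubeck13} has the same factor $\olog(K)$ for every $m$. Sequential Halving~\cite{karnin}, on which \texttt{SHVV} is based, has a guarantee of the same order. Our algorithm borrows its increasing sample thresholds from~\cite{audibert}. Carpentier and Locatelli~\cite{carpentier} proved that the logarithmic factor is necessary up to constants, by promoting one arm at a time to the top. Komiyama, Tsuchiya and Honda~\cite{komiyama} characterized the minimax exponent as a limit of variational problems over time-varying empirical laws, without a closed form. Our lower bound uses both promotion and time-varying laws.

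The optimal exponent is known for two Gaussian arms with known variances~\cite{kaufmann}. Obstructions to instance-wise optimality are studied in~\cite{degenne,goldberger}. Qin~\cite{qin} asked whether equal allocation can be dominated. It cannot for two Bernoulli arms~\cite{wang}, and it can for three or more Gaussian arms~\cite{imbens}; see also~\cite{li}.

\subsubsection{Literature on uniform rewards}
Single-stage selection among uniform populations is classical~\cite{barr}, as is the fact that the endpoints of a density with jumps can be estimated at rate $1/n$~\cite{ibragimov}. Cowan and Katehakis~\cite{cowan1,cowan2} gave index policies with asymptotically optimal numbers of suboptimal pulls for uniform arms, including under criteria other than the mean. Honda and Takemura~\cite{honda} showed that the optimality of Thompson sampling depends on the prior. Lee, Chiang and Sugiyama~\cite{lee} established this sensitivity for the mean of two-parameter uniform arms. In this direction, our contribution is the exact constant at the borderline prior used by \texttt{VTS}.

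\subsection{Contributions and Organization}
\begin{enumerate}
\item {\bf Misallocation:} A greedy rule has bounded misallocation for the lowest variance. For the highest variance, we find the exact constant of \texttt{VTS}, whose analysis is left open in~\cite{khurshid}. See Section~\ref{sec:mm}.
\item {\bf Exact fixed-budget exponents:} For every $K$ and $m$, we characterize the attainable monotone homogeneous error exponents (Theorem~\ref{th:main}). The minimax constant $1/\olog(K-m+1)$ follows. See Section~\ref{sec:bai}.
\item {\bf Admissibility:} Equal allocation is undominated if and only if $m=1$ (Theorem~\ref{th:adm}).\\
{\bf Key novelty in 2) and 3):} We know of no other reward family in which the minimax constant has been found in closed form, or equal allocation proved admissible, for every $K$. Both lower bounds hide a wide arm and reveal it after a carefully chosen number of pulls.
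\item {\bf Other bounded shapes:} For small gaps, the characterization persists in location--scale families whose density jumps at the endpoints. The algorithm need not know the density. See Section~\ref{sec:shape}.
\end{enumerate}
Section~\ref{sec:num} evaluates the bounds on examples from~\cite{khurshid}. The longer proofs are in the appendices.

\section{Problem Formulation for Misallocation}
\label{sec:mm}
There are $K\ge2$ arms with independent rewards. Arm $i$ is uniform on an unknown interval $[l_i,u_i]$ of width $\theta_i=u_i-l_i>0$, so that $\sigma_i^2=\theta_i^2/12$. We call $a_i=\log\theta_i$ its \emph{level}, and note that $a_i-a_j=\log(\sigma_i/\sigma_j)$. Unless stated otherwise, the analysis labels the arms so that $a_1\ge\dots\ge a_K$. The learner does not know this order, and its policy may be randomized.

Let $I_t$ be the arm pulled in round $t$, and let $s_i(n)$ be the number of pulls of arm $i$ in the first $n$ rounds. The target arm, which has either the highest or the lowest variance, is assumed unique. Let $D_n$ count the pulls of the other arms. The misallocation is $\M(n)=\EE[D_n]$.

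\subsection{Preliminaries}
Let $R_i(s)$ be the range (maximum minus minimum) of the first $s$ rewards of arm $i$, with $R_i(0)=0$. It is nondecreasing in $s$ and never exceeds $\theta_i$. Define
\begin{align*}
b(s,j,\Delta)=\PP\big(\mathrm{Bin}(s,1-e^{-\Delta})<j\big).
\end{align*}
A union bound over sets of $s-j+1$ failures gives, for $s\ge j$,
\begin{align}
b(s,j,\Delta)\le s^{j-1}e^{-(s-j+1)\Delta}.
\label{eq:b}
\end{align}

\begin{lemma}
\label{le:range}
For $0<\theta<\theta_i$, let $T_i(\theta)=\min\{s:R_i(s)>\theta\}$. Then $T_i(\theta)$ is distributed as the time of the second success in independent trials with success probability $1-\theta/\theta_i$. Consequently, if $\theta_i\ge e^{\Delta}\theta$ for all $i\in A$, where $\Delta>0$, then
\begin{align*}
\PP\Big(\sum_{i\in A}T_i(\theta)>s\Big)\le b(s,2|A|,\Delta).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $r=\theta/\theta_i$ and $s\ge1$. Integrating over the position of the smallest reward,
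\begin{align*}
\PP(R_i(s)\le\theta)&=s\int_0^1\min(r,1-x)^{s-1}\,dx\\
&=s(1-r)r^{s-1}+r^s.
\end{align*}
This is the probability of at most one success in $s$ trials. The $T_i(\theta)$ are independent, so their sum is stochastically at most the time of success number $2|A|$ at success probability $1-e^{-\Delta}$.
\end{IEEEproof}

\subsection{Upper bound for the lowest variance}
The narrowest-first rule \texttt{NF} always pulls an arm with the smallest current range.

\begin{theorem}
\label{th:nf}
When the target is the lowest variance, \texttt{NF} satisfies, for all $n$ and $s$,
\begin{align*}
\M(n)&\le\sum_{i<K}\frac{2\sigma_i}{\sigma_i-\sigma_K},\\
\PP(D_n>s)&\le b(s,2K-2,a_{K-1}-a_K).
\end{align*}
\end{theorem}
\begin{IEEEproof}
The range of arm $K$ is at most $\theta_K$, so arm $i<K$ is pulled at most $T_i(\theta_K)$ times. Apply Lemma~\ref{le:range}.
\end{IEEEproof}

\subsection{Lower bound for the highest variance}
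For the rest of this section the target is arm $1$, and $\Delta_i=a_1-a_i$. As in the experiments on \texttt{VTS} in~\cite{khurshid}, we take $l_i=0$. The next lemma is the Lai--Robbins bound~\cite{lai} for this model.

\begin{lemma}
\label{le:lr}
Suppose that $\M(n)=o(n^\alpha)$ on every instance, for every $\alpha>0$. Let $C_*=\sum_{i\ge2}1/\Delta_i$. Then $\PP(D_n\ge C\log n)\to1$ for every $C<C_*$.
\end{lemma}
\begin{IEEEproof}
Fix $i\ge2$ and $c,\epsilon>0$ with $c(\Delta_i+\epsilon)<1$. Let primes refer to the instance in which arm $i$ is raised to level $a_1+\epsilon$. On histories possible under the original instance, the likelihood ratio is $e^{(\Delta_i+\epsilon)s_i(n)}$. By Markov's inequality under the primed instance,
\begin{align*}
\PP(s_i(n)\le c\log n)\le n^{c(\Delta_i+\epsilon)}\frac{\M'(n)}{n-c\log n}\to0.
\end{align*}
Combining these bounds over $i$ proves the claim.
\end{IEEEproof}

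\subsection{Exact misallocation of \texttt{VTS}}
For $\beta\in[0,1)$, the policy \texttt{VTS}$_\beta$ first pulls each arm once. In every later round, it draws for each arm a Pareto variable whose scale is the largest reward of that arm and whose shape is $s_i-\beta$, where $s_i$ is the current number of pulls. It then pulls the arm with the largest draw. The algorithm \texttt{VTS} of~\cite{khurshid} is the case $\beta=0$.

\begin{theorem}
\label{th:vts}
The misallocation of \texttt{VTS}$_\beta$ satisfies
\begin{align*}
\lim_{n\to\infty}\frac{\M(n)}{\log n}
=\sum_{i\ge2}\frac1{\log(\sigma_1/\sigma_i)}
+\II\{\beta=0\}\,\frac{\sigma_2}{\sigma_1-\sigma_2}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:vts}.
\end{IEEEproof}

Thus \texttt{VTS} has the right order but the wrong constant. For two nearly equal arms it loses a factor close to $2$, while every $\beta\in(0,1)$ is asymptotically optimal. The excess comes from rare runs in which the first rewards of the best arm are all small.

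\section{Problem Formulation for BAI}
\label{sec:bai}
Both endpoints of each arm are again unknown. Fix $1\le m<K$ and consider instances $\nu$ with $a_m>a_{m+1}$. A policy $\pi$ is given a budget $n$, makes at most $n$ pulls, and returns a set $J_n$ of $m$ arms. Its error probability and error exponent are
\begin{align*}
e_n(\nu)&=\PP(J_n\ne\{1,\dots,m\}),\\
\Gamma_\pi(\nu)&=\liminf_{n\to\infty}-\tfrac1n\log e_n(\nu).
\end{align*}
The case $m=1$ asks for the highest variance. The case $m=K-1$ asks for the lowest variance, namely the arm left out. Put $N=K-m+1$ and
\begin{align*}
\Delta_k=a_m-a_{m+k-1},\qquad k=2,\dots,N.
\end{align*}
For $m=1$ this agrees with the earlier notation.

\subsection{\texttt{NFE} Algorithm}
Narrowest-first elimination (\texttt{NFE}, Algorithm~\ref{alg:nfe}) takes weights satisfying
\begin{align}
w_2\ge\dots\ge w_N>0,\qquad w_2+\sum_{k=2}^Nw_k\le1.
\label{eq:weights}
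\end{align}
It samples only the active arm that currently looks narrowest, and discards that arm once it has enough samples. The sum in~\eqref{eq:weights} pays for the discarded arms. The extra $w_2$ is one reserve shared by all $m$ retained arms.

\begin{algorithm}[t]
\caption{\texttt{NFE}}
\label{alg:nfe}
\textbf{Input}: $K,m,n$ and weights satisfying \eqref{eq:weights}\\
\textbf{Initialize}: $A\leftarrow\{1,\dots,K\}$, $k\leftarrow N$, $s_i\leftarrow0$ for all $i$
\begin{algorithmic}[1]
\WHILE{$k\ge2$}
\STATE Choose $i\in A$ minimizing $R_i(s_i)$.
\IF{$s_i\ge n_k:=\lfloor w_kn\rfloor$}
\STATE Remove $i$ from $A$ and set $k\leftarrow k-1$.
\ELSIF{fewer than $n$ pulls have been made}
\STATE Pull arm $i$ and set $s_i\leftarrow s_i+1$.
\ELSE
\STATE Stop and output any $m$ arms of $A$.
\ENDIF
\ENDWHILE
\STATE Output $A$.
\end{algorithmic}
\end{algorithm}

\subsection{Upper bound on error for BAI}
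\begin{theorem}
\label{th:upper}
For every instance and budget, \texttt{NFE} satisfies
\begin{align*}
e_n\le b(n_2,2m,\Delta_2)+m\sum_{k\ge3:\,n_k<n_{k-1}}b(n_k,2,\Delta_k).
\end{align*}
In particular, its exponent is at least $\min_{2\le k\le N}w_k\Delta_k$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Lower bound on error for BAI}
Fixed-budget bounds are usually stated through a chosen complexity measure. We treat a whole class of such measures at once.

\begin{definition}
The gap vector $g(\nu)$ lists the numbers $|a_i-a_m|$, $i\ne m$, in order of $i$. Its last $N-1$ coordinates are $\Delta_2,\dots,\Delta_N$. A \emph{guarantee} is a function $G$ from gap vectors to $(0,\infty)$ such that $G(g)\le G(g')$ whenever $g\le g'$ coordinatewise, and $G(cg)=cG(g)$ for $c>0$. We write $G(\nu)=G(g(\nu))$. A guarantee is \emph{attainable} if some policy has $\Gamma_\pi(\nu)\ge G(\nu)$ for all $\nu$.
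\end{definition}

For a guarantee $G$, define the possibly infinite quantities
\begin{align*}
w_k(G)=\sup_\nu\frac{G(\nu)}{\Delta_k(\nu)},\quad
W(G)=w_2(G)+\sum_{k=2}^Nw_k(G).
\end{align*}

\begin{theorem}
\label{th:main}
A guarantee $G$ is attainable if and only if $W(G)\le1$. In that case, \texttt{NFE} with the weights $w_k(G)$ attains it. The same statement holds if all supports are known to lie in $[0,1]$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

If $G=\min_kw_k\Delta_k$ with weights as in~\eqref{eq:weights}, then $w_k(G)=w_k$, as one sees by taking $\Delta_2=\dots=\Delta_k$ and the remaining gaps large. Hence the maximal attainable guarantees are exactly these functions with $w_2+\sum_kw_k=1$. For the lowest variance there is just one, namely $\Delta_2/2$. It depends neither on $K$ nor on the other gaps.

Next, following~\cite{bubeck13}, let $d_i=a_i-a_{m+1}$ for $i\le m$ and $d_i=a_m-a_i$ for $i>m$. Let $d_{(1)}\le\dots\le d_{(K)}$ be their ordered values, and put
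\begin{align*}
H=\sum_{i=1}^K\frac1{d_i},\qquad H_2=\max_i\frac{i}{d_{(i)}}.
\end{align*}
The gaps enter to the first power.

\begin{corollary}
\label{co:minimax}
For all $1\le m<K$,
\begin{align*}
\sup_\pi\inf_\nu H(\nu)\Gamma_\pi(\nu)=\frac1{\olog(K-m+1)},
\end{align*}
where $\olog(N)=\frac12+\sum_{k=2}^N\frac1k$. The same holds with $H_2$ in place of $H$. In both cases, \texttt{NFE} with $w_k=1/(k\,\olog(N))$ attains the supremum.
\end{corollary}
\begin{IEEEproof}
Both $c/H$ and $c/H_2$ are guarantees for $c>0$. The $k$ arms $m,\dots,m+k-1$ have $d_i\le\Delta_k$, so $H\ge H_2\ge k/\Delta_k$. Equality is approached when $\Delta_2=\dots=\Delta_k$ and all other coordinates of $g$ tend to infinity. Thus $w_k=c/k$ and $W=c\,\olog(N)$ for both guarantees. Apply Theorem~\ref{th:main}.
\end{IEEEproof}

The minimax constant is therefore $1/\olog(K)$ for the highest variance and exactly $1$ for the lowest.

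\subsection{Admissibility of equal allocation}
Equal allocation pulls every arm $\lfloor n/K\rfloor$ times and returns the $m$ largest ranges. In the next theorem, no upper bound on the widths is imposed.

\begin{theorem}
\label{th:adm}
Equal allocation has exponent $\Delta_2/K$ on every instance.
\begin{enumerate}
\item[(a)] Let $m=1$. If $\Gamma_\pi\ge\Delta_2/K$ on every instance, then $\Gamma_\pi=\Delta_2/K$ on every instance.
\item[(b)] Let $m\ge2$. Then \texttt{NFE} with $w_k=1/N$ has exponent at least $\Delta_2/(K-m+1)>\Delta_2/K$ on every instance.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:adm}.
\end{IEEEproof}

\subsection{Relation to misallocation and to \texttt{SHVV}}
For the lowest variance, MM and BAI do not conflict. Run \texttt{NF} and declare the most pulled arm to be the narrowest. An error requires $D_n\ge n/2$, so Theorem~\ref{th:nf} and~\eqref{eq:b} give an exponent of at least $\Delta_2/2$. This policy has bounded misallocation, attains the best guarantee, and does not need to know $n$.

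For the highest variance, the trade-off of~\cite{bubeck11} remains. Suppose that a policy has $\M(n)=\mathcal O(\log n)$ and $e_n\to0$ on some instance. With probability at least $1/2-o(1)$, it returns arm $1$ after at most $2\M(n)$ pulls of arm $2$. By the likelihood ratio in the proof of Lemma~\ref{le:lr}, its error is at least $n^{-\mathcal O(1)}$ when arm $2$ is raised above arm $1$.

Exponents linear in the gap require the use of the model. Let $m=1$ and $\Delta_2\le1/5$, and rescale the support of arm $1$ to $[-1,1]$. Multiplying its density by $1-\frac52\Delta_2(3x^2-1)$ reduces its variance to $(1-2\Delta_2)\sigma_1^2<\sigma_2^2$. The KL divergence of the new law from the old is at most their $\chi^2$ divergence, $5\Delta_2^2$. Consider any policy that is consistent for all bounded laws, such as \texttt{SHVV}. On the modified instance it rejects arm $1$ with probability $1-o(1)$. Data processing then gives $5n\Delta_2^2\ge(1-o(1))\log(1/e_n)-\log2$, so its exponent on the uniform instance is at most $5\Delta_2^2$. Hence \texttt{NFE} outperforms \texttt{SHVV} on uniform arms by an unbounded factor as $\Delta_2\to0$, but it is not consistent for arbitrary bounded laws.

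\section{Bounded Location--Scale Families}
\label{sec:shape}
We now let arm $i$ have the law of $l_i+\theta_i\xi$. The variable $\xi$ has a density $f$ supported on $[0,1]$, which is continuously differentiable and strictly positive on that closed interval. The shape $f$ is common to the arms, so the widths still determine the order of the variances. Levels, gaps and guarantees are defined as before.

\begin{theorem}
\label{th:shape}
Let $\kappa=\min(f(0),f(1))$. For every guarantee with $W(G)<\infty$,
\begin{align*}
\lim_{\gamma\downarrow0}\ \sup_\pi\ \inf_{\nu:\,a_1-a_K\le\gamma}
\frac{\Gamma_\pi(\nu)}{G(\nu)}=\frac{\kappa}{W(G)}.
\end{align*}
The supremum includes policies that know $f$. The limit is attained by \texttt{NFE} with weights $w_k(G)/W(G)$, which do not depend on $f$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:shape}.
\end{IEEEproof}

In particular, $G=1/H$ gives the constant $\kappa/\olog(K-m+1)$. The shape enters only through the smaller jump of its density.

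\section{Numerical Results}
\label{sec:num}
The values in Table~\ref{tab} are evaluations of our formulas and involve no simulation. We take uniform arms with the variances of Experiment~1 in~\cite{khurshid}: one arm has variance $1/12$, the others have variance $1/15$, and $n=2000$. With $m=1$ and $w_k=1/K$, Theorem~\ref{th:upper} reduces to $e_n\le b(\lfloor n/K\rfloor,2,\frac12\log\frac54)$. The distribution-free bound in~\cite[Theorem~3]{khurshid} exceeds $1$ in all three cases.

\begin{table}[h]
\centering
\caption{Error bound of \texttt{NFE} and the minimax penalty for $m=1$}
\label{tab}
\begin{tabular}{cccc}
\toprule
$K$ & $\lfloor n/K\rfloor$ & bound on $e_n$ & $\olog(K)$\\
\midrule
16 & 125 & $1.4\times10^{-5}$ & 2.88\\
32 & 62 & $8.3\times10^{-3}$ & 3.56\\
64 & 31 & $0.15$ & 4.24\\
\bottomrule
\end{tabular}
\end{table}

For a shortlist of the size used in the case study of~\cite{khurshid}, finding the $8$ most variable of $100$ uniform arms has minimax penalty $\olog(93)\approx4.62$. Finding the $8$ least variable has penalty $\olog(9)\approx2.33$.

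\section{Future Work}
Theorem~\ref{th:main} does not describe policies tuned to one gap size, or exponents that are not monotone in the gaps. We do not know the optimal exponent when the gap is known and the scale is not, even for two arms. We also do not know whether the guarantees for $m<K-1$ are all attainable without knowledge of the budget. Densities that vanish at their endpoints are a natural next case between the present model and regular families.

\section{Appendices}
\subsection{Proof of Theorem \ref{th:vts}}
\label{app:vts}
By scaling, assume $a_1=0$, so that $a_i=-\Delta_i$. Generate the rewards of each arm in advance, and let the policy run forever. Write the logarithm of the largest of the first $s$ rewards of arm $i$ as $a_i-Y_{i,s}$. Then $Y_{i,s}$ is the minimum of $s$ independent standard exponential variables. It is exponential with rate $s$ and decreases to $0$ almost surely. The logarithm of the Pareto draw in round $t>K$ is
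\begin{align*}
Z_i(t)=a_i-Y_{i,s}+\frac{E_{i,t}}{s-\beta},\qquad s=s_i(t-1),
\end{align*}
where the $E_{i,t}$ are independent standard exponentials.

\emph{Step 1: High draws of suboptimal arms.}
For $i\ge2$ and $z>a_i$, let $U_i(z)$ count the rounds $K<t\le n$ with $I_t=i$ and $Z_i(t)>z$. Once $s_i\ge1+(\log n)/(z-a_i)$, the conditional probability of $Z_i(t)>z$ is at most $1/n$. Hence
\begin{align}
U_i(z)\le1+\frac{\log n}{z-a_i}+\zeta_i,
\label{eq:U}
\end{align}
for a variable $\zeta_i\ge0$ with $\EE[\zeta_i]\le1$.

\emph{Step 2: Low winning draws.}
We use the geometric waiting-time argument of~\cite{agrawal}. For $y>0$, let $V(y)$ count all rounds $t>K$ with $I_t\ne1$ and $Z_{I_t}(t)\le-y$. Let $V^{(n)}(y)$ count those with $t\le n$, and let $V_s(y)$ count those with $s_1(t-1)=s$.

Call a round open if all suboptimal draws are at most $-y$. Every counted round is open and has $Z_1(t)\le-y$. Given the rewards, the past and the suboptimal draws, an open round with $s_1(t-1)=s$ has $Z_1(t)>-y$ with probability
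\begin{align*}
p_s=\exp\big(-(s-\beta)(Y_{1,s}-y)_+\big),
\end{align*}
and in that case arm $1$ is pulled. Therefore the conditional mean of $V_s(y)$ given the rewards is at most $1/p_s-1$. Since $p_s=1$ for all large $s$, we have $V(y)<\infty$ almost surely.

The event $Y_{1,s}>y$ has probability $e^{-sy}$. Given this event, $\omega=s(Y_{1,s}-y)$ is standard exponential and $1/p_s=e^{(1-\beta/s)\omega}$. Now $\EE\min(n,e^{\omega})=1+\log n$, while $\EE e^{(1-\beta/s)\omega}=s/\beta$ for $\beta>0$. Summing over $s$,
\begin{align}
\EE[V^{(n)}(y)]\le\II\{\beta=0\}\frac{\log n}{e^y-1}+\mathcal O(1).
\label{eq:V}
\end{align}

\emph{Step 3: Upper bound.}
Fix $0<\epsilon<\Delta_2/2$. Classify each misallocated round by whether its winning draw is above $-\epsilon$, at most $-\Delta_2+\epsilon$, or in between. This gives
\begin{align*}
D_n\le{}&K+\sum_{i\ge2}U_i(-\epsilon)+V^{(n)}(\Delta_2-\epsilon)\\
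&+\min\Big(\sum_{i\ge2}U_i(-\Delta_2+\epsilon),\,V(\epsilon)\Big).
\end{align*}
By~\eqref{eq:U}, for $n\ge2$ the last term has mean at most $K+\EE\min(C\log n,V(\epsilon))$, with $C$ independent of $n$. This is $o(\log n)$ by dominated convergence, because $V(\epsilon)$ is finite. Apply~\eqref{eq:U} and~\eqref{eq:V} to the other terms and let $\epsilon\downarrow0$:
\begin{align*}
\limsup_n\frac{\M(n)}{\log n}\le C_*+\frac{\II\{\beta=0\}}{e^{\Delta_2}-1}.
\end{align*}
This is the claimed constant. In particular Lemma~\ref{le:lr} applies, which completes the proof for $\beta>0$.

\emph{Step 4: A tail bound for $\beta=0$.}
Fix $\epsilon\in(0,1)$ and an integer $S\ge1$, and put $y=\Delta_2+\epsilon$ and $\omega_s=s(Y_{1,s}-y)$. Consider an auxiliary run with the same rewards and the same $E_{i,t}$, in which arm $1$ is excluded after round $K$. In that run arm $2$ is pulled infinitely often almost surely. Indeed, while its count is frozen, its conditional chance of winning is bounded below, since its draw is unbounded and $Z_i(t)\le E_{i,t}$ for every other arm.

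We can therefore choose $t_0>K$ so that the event $\mathcal C$ defined by the following conditions has probability at least $1-\epsilon$:
\begin{itemize}
\item the first reward of arm $2$ is at least $e^{-t_0}$;
\item by round $t_0$, the auxiliary run has received a reward larger than $e^{-y}$ from arm $2$;
\item $E_{1,t}\le t_0$ for all $K<t\le t_0$.
\end{itemize}
The event $\mathcal C$ is independent of the rewards of arm $1$ and of $(E_{1,t})_{t>t_0}$.

Suppose that $\mathcal C$ occurs and $Y_{1,1}>2t_0$. Then arm $1$ loses every round $K<t\le t_0$, so the true and auxiliary runs agree up to $t_0$. Afterwards $Z_2(t)>-y$ always. Thus, when arm $1$ has count $s$, it can win only if $E_{1,t}>\omega_s$.

Let $s\le S$ with $\omega_s>0$, and consider the first round after $t_0$ that begins with $s_1=s$. If there is none, arm $1$ is pulled fewer than $s$ times in total. Otherwise, with conditional probability at least $(1-e^{-\omega_s})^j$, arm $1$ loses $j$ consecutive rounds starting there. In both situations, at least $j$ of the first $j+s$ rounds are misallocated. Writing $\mathcal X$ for the rewards of arm $1$, we obtain for $n\ge j+S$
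\begin{align}
\PP(D_n\ge j\mid\mathcal X)\ge(1-\epsilon)(1-e^{-\omega_s})^j
\label{eq:cond}
\end{align}
on the event $\{Y_{1,1}>2t_0,\ \omega_s>0\}$.

Choose $L$ with $\exp(-e^{-L})-\exp(-e^L)>1-\epsilon$, and let $\mathcal A_s=\{|\omega_s-\log j|\le L\}$. For large $j$, inequality~\eqref{eq:cond} applies on $\mathcal A_s$, because $Y_{1,1}\ge Y_{1,s}\ge(\log j-L)/S$. On $(0,\infty)$ the density of $\omega_s$ is $e^{-sy}e^{-\omega}$. Hence, for large $j$,
\begin{align*}
\EE\big[(1-e^{-\omega_s})^j\,\II_{\mathcal A_s}\big]
&=e^{-sy}\int_{e^{-L}/j}^{e^L/j}(1-u)^j\,du\\
&\ge(1-\epsilon)\,e^{-sy}/j.
\end{align*}
For $s<s'\le S$, the event $\mathcal A_{s'}$ forces reward number $s+1$ of arm $1$ to be at most $(e^L/j)^{1/S}$. This reward is independent of $\mathcal A_s$, so $\PP(\mathcal A_s\cap\mathcal A_{s'})\le(e^L/j)^{1+1/S}=o(1/j)$. Discarding these overlaps and integrating~\eqref{eq:cond} over the disjoint remainders gives
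\begin{align}
\PP(D_n\ge j)\ge\frac{(1-\epsilon)^3}{j}\sum_{s=1}^Se^{-sy}
\label{eq:tail}
\end{align}
for all sufficiently large $j$ and all $n\ge j+S$.

\emph{Step 5: Lower bound for $\beta=0$.}
Write $\M(n)=\sum_{j\ge1}\PP(D_n\ge j)$. Use Lemma~\ref{le:lr} for $j\le(1-\epsilon)C_*\log n$, and~\eqref{eq:tail} for $\log^2n\le j\le n-S$. These ranges are disjoint for large $n$, so
\begin{align*}
\liminf_n\frac{\M(n)}{\log n}\ge(1-\epsilon)C_*+(1-\epsilon)^3\sum_{s=1}^Se^{-s(\Delta_2+\epsilon)}.
\end{align*}
Let $S\to\infty$ and $\epsilon\downarrow0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:upper}}
\label{app:upper}
Generate the rewards in advance, and consider the event on which
\begin{align}
\sum_{i\le m}T_i(\theta_{m+1})&\le n_2,
\label{eq:good1}\\
R_i(n_k)&>\theta_{m+k-1}\quad(i\le m,\ 2\le k\le N).
\label{eq:good2}
\end{align}
Condition~\eqref{eq:good2} for $k=2$ follows from~\eqref{eq:good1}. If $n_k=n_{k-1}$, it follows for $k$ from its validity for $k-1$. By Lemma~\ref{le:range}, the event therefore fails with probability at most the stated bound.

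Suppose that the event holds, and run \texttt{NFE} without its budget check. We show that this run is correct and makes at most $n$ pulls, so that it coincides with the actual run.

Assume that none of the arms $1,\dots,m$ has been removed before phase $k$. Then exactly $k-1$ other arms are active, and one of them has width at most $\theta_{m+k-1}$. Throughout the phase, the smallest active range is thus at most $\theta_{m+k-1}$. By~\eqref{eq:good2}, an arm $i\le m$ with at least $n_k$ samples cannot have the smallest range, and so is not removed. By induction, the output is $\{1,\dots,m\}$.

An arm $i\le m$ is pulled only while its range is at most $\theta_{m+1}$. It receives at most $T_i(\theta_{m+1})$ pulls, so by~\eqref{eq:good1} these arms together receive at most $n_2$. The thresholds do not decrease during the run, so the arm removed in phase $k$ receives at most $n_k$ pulls. The total is at most $n_2+\sum_kn_k\le n$.

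The claim about the exponent follows from~\eqref{eq:b}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}
The numbers $w_k(G)$ are positive and nonincreasing in $k$, and $G\le\min_kw_k(G)\Delta_k$ by definition. Sufficiency thus follows from Theorem~\ref{th:upper}.

For necessity, we use auxiliary \emph{environments}. In an environment $Q$, each reward is uniform on an interval that may depend on $n$, on the past, and on the arm pulled. Given an instance $P$, define the \emph{cost} of a history by
\begin{align*}
\Lambda_P=\sum_t\log\frac{\text{width of arm $I_t$ in $P$}}{\text{length of the interval used by $Q$ at $t$}},
\end{align*}
provided that every interval used lies in the support, under $P$, of the arm pulled. Otherwise set $\Lambda_P=\infty$. We also write $P$ and $Q$ for the induced laws of the history and output.

\begin{lemma}
\label{le:change}
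Suppose that on the events $\mathcal E_n$ the output is wrong for $P$ and $\Lambda_P\le cn+C$, where $C$ and $c<\Gamma_\pi(P)$ are constants. Then $Q(\mathcal E_n)\to0$.
\end{lemma}
\begin{IEEEproof}
The policy contributes the same factors to both densities. On histories possible under $Q$ and of finite cost, the ratio of the $Q$-density to the $P$-density is therefore $e^{\Lambda_P}$. Hence $Q(\mathcal E_n)\le e^{cn+C}e_n(P)\to0$.
\end{IEEEproof}

Let $\pi$ attain $G$, and fix finite numbers $0<c_k<v_k<w_k(G)$ for $k=2,\dots,N$. It suffices to prove that $c_2+\sum_kc_k\le1$.

\emph{Step 1: Instances with a large exponent.}
For each $k$, homogeneity provides a gap vector $g^{(k)}$ with $\Delta_k=1$ and $G(g^{(k)})\ge v_k$. Let $B\ge1$ bound all coordinates of these vectors. Suppose that an instance $P$ has $\Delta_2\ge x>0$, and that every coordinate of $g(P)$ other than $\Delta_2,\dots,\Delta_k$ is at least $Bx$. Then $g(P)\ge xg^{(k)}$, and so
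\begin{align}
\Gamma_\pi(P)\ge v_kx.
\label{eq:star}
\end{align}

\emph{Step 2: Construction.}
Choose $\rho>1$ so large that
\begin{align}
\frac{c_2}\rho+c_k\Big(1+\frac{B+1}\rho\Big)<v_k,\qquad k=2,\dots,N.
\label{eq:rho}
\end{align}
Let $x_k=x_0\rho^k$, where $x_0>0$ is arbitrary. In this construction, an arm at level $a$ has support $[0,e^a]$.

We abandon the labeling by rank. A set $\mathcal W$ of $m-1$ arms is always at level $(B+2)x_N$. The other $N$ arms are called contenders and are labeled $1,\dots,N$. Contenders $1$ and $2$ have base level $0$, and contender $k\ge3$ has base level $-Bx_{k-1}$.

For $j\in\{1,2\}$, let $P^j$ be the instance in which contender $j$ is raised to level $x_1$ and the other contenders are at their base levels. Its correct answer is $\mathcal W\cup\{j\}$. It has $\Delta_2=x_1$, and all other gaps are at least $Bx_1$. By~\eqref{eq:star},
\begin{align}
\Gamma_\pi(P^j)\ge v_2x_1.
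\label{eq:Pj}
\end{align}
Put $i(j,2)=3-j$ and $i(j,k)=k$ for $k\ge3$. Obtain $P^{j,k}$ from $P^j$ by raising contender $i(j,k)$ to level $x_1+x_k$. Its correct answer is $\mathcal W\cup\{i(j,k)\}$, and it has $\Delta_2=x_k$. The coordinates other than $\Delta_2,\dots,\Delta_k$ belong to $\mathcal W$ and to contenders $k+1,\dots,N$, and all are at least $Bx_k$. Thus
\begin{align}
\Gamma_\pi(P^{j,k})\ge v_kx_k.
\label{eq:Pjk}
\end{align}

The environment $Q$ starts with all contenders at their base levels. Let $h=\lceil c_2n\rceil$. The first of contenders $1$ and $2$ to receive $h$ pulls, if any, is \emph{revealed}: its later rewards are drawn at level $x_1$. Nothing else changes, and at most one contender is revealed.

\emph{Step 3: A contender is revealed and selected.}
Let $\mathcal E^j$ be the event that contender $3-j$ is not revealed and $J_n\ne\mathcal W\cup\{j\}$. On $\mathcal E^j$, only the first $h$ pulls of contender $j$ can contribute to the cost relative to $P^j$. Hence $\Lambda_{P^j}\le hx_1$. Since $c_2<v_2$, Lemma~\ref{le:change} and~\eqref{eq:Pj} give $Q(\mathcal E^j)\to0$.

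Let $\mathcal F^j$ be the event that contender $j$ is revealed and $J_n=\mathcal W\cup\{j\}$. If nobody is revealed, then $\mathcal E^1\cup\mathcal E^2$ occurs, because the output cannot equal both sets. If $j$ is revealed, then $\mathcal E^j\cup\mathcal F^j$ occurs. Therefore $Q(\mathcal F^1\cup\mathcal F^2)\to1$.

\emph{Step 4: Every other contender is sampled often.}
On $\mathcal F^j$, the output is wrong for $P^{j,k}$. Relative to this instance, contender $j$ costs $hx_1$ in total. Each pull of contender $i(j,k)$ costs at most $x_1+x_k+Bx_{k-1}$, and the other arms cost nothing. Since $x_1\le x_{k-1}=x_k/\rho$, on $\mathcal F^j\cap\{s_{i(j,k)}(n)\le c_kn\}$ we have
\begin{align*}
\Lambda_{P^{j,k}}\le\Big[\frac{c_2}\rho+c_k\Big(1+\frac{B+1}\rho\Big)\Big]x_kn+x_1.
\end{align*}
By~\eqref{eq:rho}, \eqref{eq:Pjk} and Lemma~\ref{le:change}, this event has $Q$-probability tending to $0$.

\emph{Step 5: Counting pulls.}
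With $Q$-probability tending to $1$, some contender $j$ receives at least $c_2n$ pulls, and each contender $i(j,k)$ receives more than $c_kn$ pulls. These $N$ arms are distinct, so $c_2+\sum_kc_k\le1$.

Only finitely many instances were used. Subtracting a common constant from all levels places their supports in $[0,1]$ and changes no gap or cost. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:adm}}
\label{app:adm}
Let $s=\lfloor n/K\rfloor$. Equal allocation errs only if $R_i(s)\le\theta_{m+1}$ for some $i\le m$. This has probability at most $m\,b(s,2,\Delta_2)$. Conversely, it errs if all rewards of arm $m$ fall in a fixed subinterval of length $e^{-\epsilon}\theta_{m+1}$ and the range of arm $m+1$ exceeds that length. This has probability $(1-o(1))e^{-s(\Delta_2+\epsilon)}$ for each $\epsilon>0$. The exponent is thus $\Delta_2/K$. Part (b) follows from Theorem~\ref{th:upper}.

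For (a), fix an instance $\nu$ and $\epsilon\in(0,1/2)$, and let $h=\lceil(1/K+\epsilon)n\rceil$. Form $\nu'$ by shrinking supports to subintervals. Arm $1$ is lowered to level $a_2-\epsilon$, arm $2$ is unchanged, and each arm $i\ge3$ is lowered to $a_i-\epsilon$. Arm $2$ is the unique widest arm of $\nu'$.

Let $Q$ follow $\nu'$, except that arm $1$ reverts to its law under $\nu$ after its first $h$ pulls. Every history satisfies
\begin{align}
\Lambda_\nu\le\min(h,n)\Delta_2+\epsilon n.
\label{eq:costnu}
\end{align}
We claim that $Q(J_n=\{1\})\to0$. On $\{s_1(n)\le h\}$ the laws induced by $Q$ and $\nu'$ agree, so
\begin{align*}
Q(J_n=\{1\},\ s_1(n)\le h)\le e_n(\nu')\to0.
\end{align*}
If $s_1(n)>h$, then some arm $i\ge2$ satisfies
\begin{align*}
s_i(n)\le\frac{n-h}{K-1}\le\frac{(1-\epsilon)n}{K}.
\end{align*}
Let $P^i$ be $\nu$ with the support of arm $i$ enlarged to level $a_1+x$, where $x>0$. By hypothesis, $\Gamma_\pi(P^i)\ge x/K$. On the event $\{J_n=\{1\},\ s_i(n)\le(1-\epsilon)n/K\}$, the output is wrong for $P^i$, and
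\begin{align*}
\Lambda_{P^i}&=\Lambda_\nu+(\Delta_i+x)s_i(n)\\
&\le\Big(\Delta_2+\epsilon+\Delta_K+\frac{(1-\epsilon)x}K\Big)n.
\end{align*}
For a sufficiently large fixed $x$, the coefficient of $n$ is less than $x/K$. Lemma~\ref{le:change} and a union bound over $i$ prove the claim.

Finally, the likelihood ratio bound~\eqref{eq:costnu} gives
\begin{align*}
e_n(\nu)\ge e^{-h\Delta_2-\epsilon n}\,Q(J_n\ne\{1\}).
\end{align*}
Hence $\Gamma_\pi(\nu)\le(1/K+\epsilon)\Delta_2+\epsilon$. Let $\epsilon\downarrow0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:shape}}
\label{app:shape}
\emph{Achievability.}
For $r\in(0,1)$, let $\Phi(r)$ be the largest mass that $f$ gives to an interval of length $r$, and let $\psi(\Delta)=-\log\Phi(e^{-\Delta})$. A union bound over the index of the smallest reward gives
\begin{align}
\PP(R_i(s)\le r\theta_i)\le s\,\Phi(r)^{s-1},\qquad s\ge1.
\label{eq:Phi}
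\end{align}
Thus, for $i\le m$, the independent variables $T_i(\theta_{m+1})$ have finite exponential moments of every order less than $\psi(\Delta_2)$. By the Chernoff bound, the failure of~\eqref{eq:good1} has exponent at least $w_2\psi(\Delta_2)$. By~\eqref{eq:Phi}, the failure of~\eqref{eq:good2} at $k$ has exponent at least $w_k\psi(\Delta_k)$. The deterministic part of Appendix~\ref{app:upper} is unchanged, so \texttt{NFE} has exponent at least $\min_kw_k\psi(\Delta_k)$.

As $r\uparrow1$, continuity of $f$ gives
\begin{align*}
1-\Phi(r)&=\min_{0\le x\le1-r}\Big(\int_0^xf+\int_{x+r}^1f\Big)\\
&=(\kappa+o(1))(1-r).
\end{align*}
Hence $\psi(\Delta)=(\kappa+o(1))\Delta$ as $\Delta\downarrow0$. With $w_k=w_k(G)/W(G)$, the exponent is at least $(\kappa-o(1))G(\nu)/W(G)$ as $\gamma\downarrow0$, uniformly over instances with $a_1-a_K\le\gamma$.

\emph{Converse.}
By reflecting all rewards, assume $\kappa=f(1)$. Let an arm at level $a$ have the law of $e^a\xi$. For a reward drawn at level $a$, the log-likelihood ratio against level $a+x$, $x\ge0$, is
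\begin{align*}
x+\log f(\xi)-\log f(e^{-x}\xi).
\end{align*}
This variable is bounded. Differentiating under the integral at $x=0$ shows that its mean is
\begin{align*}
x\Big(1+\int_0^1uf'(u)\,du\Big)+o(x)=\kappa x+o(x).
\end{align*}

Suppose that $\Gamma_\pi\ge qG$, with $q>0$, on all instances with $a_1-a_K\le\gamma$. Fix $\kappa'>\kappa$, and perform the construction of Appendix~\ref{app:main} for the guarantee $qG/\kappa'$, with the present laws in place of uniform ones. Choose $x_0$ so small that two conditions hold. First, every instance used has all its levels within $\gamma$ of each other. Second, the mean above is at most $\kappa'x$ for every level difference $x$ that occurs. The cost $\Lambda_P$ is still the sum of the level differences, and is infinite if one of them is negative.

Sum the log-likelihood ratios over the rounds in which the level used by $Q$ is at most that of $P$. After centering by their conditional means, the terms are bounded martingale differences under $Q$. By Chebyshev's inequality, the sum is at most $\kappa'\Lambda_P+n^{2/3}$ with $Q$-probability $1-o(1)$. When $\Lambda_P<\infty$, this sum is the full log-likelihood ratio. Hence, if the output is wrong for $P$ and $\Lambda_P\le cn+C$ on $\mathcal E_n$, then
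\begin{align*}
Q(\mathcal E_n)\le e^{\kappa'(cn+C)+n^{2/3}}e_n(P)+o(1).
\end{align*}
Thus Lemma~\ref{le:change} holds with $\Gamma_\pi/\kappa'$ in place of $\Gamma_\pi$. Steps 1--5 of Appendix~\ref{app:main} use the reward laws only through that lemma, so they yield $W(qG/\kappa')\le1$. Letting $\kappa'\downarrow\kappa$ gives $q\le\kappa/W(G)$. \hfill$\blacksquare$

\end{document}
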